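# TWO VIEWS OR NEARLY ALL: WHICH SUPERVISED LOSSES MAKE DIET CONTRASTIVE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DIET learns representations by predicting the index of the example behind an augmented view. With the square loss and a linear encoder, it is known to be equivalent to spectral contrastive learning. We ask which other supervised losses have a contrastive counterpart, allowing the counterpart to be any objective determined by the joint law of $k$ views of an example. For datasets of $n\ge5$ examples and regular convex classification losses, we prove that the number of views required is $2$, $n-1$ or $n$, and that all three values occur. Two views suffice exactly when the loss respects rotations of the logits. Cross entropy, with or without label smoothing, and the batch cross entropy of S-DIET need all $n$. We then show that cross entropy does not even have an approximate counterpart. For every $k$, any $k$-view method can miss an arbitrarily large fraction of the loss reduction that DIET attains, even with a wider, nonlinear encoder. Finally, we show that normalized features and a bounded head restore approximate equivalence at rate $k^{-1/2}$.

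## 1 INTRODUCTION

Contrastive Learning (CL) compares augmented views of the same example. DIET (Balestriero, 2023) instead treats each of the $n$ examples as a class and trains a classifier on single views. The S-DIET paper (Anonymous, Theorem 4.3) connects the two: for a linear encoder and an isometric head, DIET with the square loss has the same minimizers as the spectral contrastive loss.

The models in that paper are trained with a different loss, a label-smoothed cross entropy restricted to the labels in the batch. One might expect each supervised loss to have its own contrastive counterpart, perhaps using three or four views. *How many views does it take to replace the classifier head?* We divide this question into three:

- Which supervised losses have a counterpart with $k$ views per example?
- If there is none, how different can the learned features be?
- When does an approximate counterpart exist?

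We answer the first question with a classification. Rotation-symmetric losses need two views. Every other regular loss needs at least $n-m$ views at embedding dimension $m$, and $n$ views already reveal the whole dataset. For the second, we construct datasets with the same $k$-view law on which DIET learns orthogonal features, and others on which every $k$-view method has an excess DIET loss bounded below independently of $k$. For the third, we prove dimension-free bounds for normalized features. All results concern population objectives in the worst case over datasets.

## 2 RELATED WORK

**Supervised and Contrastive Losses.** The closest result is the equivalence quoted above. For unrestricted encoders, Zhai et al. (2025) show that square-loss supervision and spectral losses both recover leading singular functions of a conditional expectation operator. For cross entropy, Boudiaf et al. (2020) give a bound in terms of a pairwise loss. Dubois et al. (2022) obtain common minimizers with a contrastive loss under assumptions on the augmentations. Reizinger et al. (2025) prove identifiability of DIET in a latent cluster model and relate it to InfoNCE. Gan et al. (2025) develop the memory-efficient method further. These works establish connections for particular losses. We know of no earlier characterization of the losses for which an equivalence is possible.

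**Multiple Views.** Pairwise losses can be analyzed through the positive-pair kernel (HaoChen et al., 2021; Johnson et al., 2023), and Shidani et al. (2024) study objectives with more views. Identifying an $n$-component mixture with unknown weights takes $2n-1$ samples per group (Rabani et al., 2014; Vandermeulen & Scott, 2019). Such bounds concern recovery of the dataset. As the square loss shows, the optimal encoder may need far less.

**Techniques.** Section 5 adapts moment matching from lower bounds for support size and entropy estimation (Raskhodnikova et al., 2009; Wu & Yang, 2016). Lemma B.5 is a form of the minimum information principle of Globerson & Tishby (2004).

## 3 BACKGROUND: MULTI-VIEW LEARNING AND DIET

A dataset $\mathcal D=(p_1,\dots,p_n)$ consists of finitely supported distributions on $\mathbb R^d$, where $p_i$ is the law of an augmented view of example $i$.

**Multi-View Learning.** The *$k$-view law* of $\mathcal D$ is
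$$P_k=\frac1n\sum_{i=1}^n p_i^{\otimes k}.$$
A *$k$-view method* is any rule that selects an encoder using only $n$ and $P_k$. When indices are sampled independently, minimizing InfoNCE, the spectral loss or the Barlow Twins loss is a 2-view method at every batch size. Appendix A.1 covers sampling without replacement.

**DIET.** For an encoder $f:\mathbb R^d\to\mathbb R^m$ of *width* $m$ and a head $W_H\in\mathbb R^{n\times m}$, the DIET loss is
$$\mathcal L_{\mathcal D}(W_H,f)=\frac1n\sum_{i=1}^n\mathbb E_{x\sim p_i}\big[l(W_Hf(x),i)\big].$$
Our main example is *batch cross entropy*, with batch size $2\le b\le n$ and label smoothing $0\le\epsilon<1$:
$$l(z,y)=\mathbb E_{S}\Big[\log\sum_{j\in S}e^{z_j}-(1-\epsilon)z_y-\frac\epsilon b\sum_{j\in S}z_j\Big].\tag{1}$$
Here $S$ is a uniform $b$-subset of $[n]$ containing $y$. Ordinary cross entropy is the case $b=n$.

## 4 UNDERSTANDING WHEN DIET IS CONTRASTIVE

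In this section encoders are linear, $f(x)=Wx$. We call $W$ *optimal* if $(W_H,W)$ is a global minimizer for some $W_H$.

**Definition 4.1.** The *view number* $v_m(l)$ is the least $k$ such that, for every $d$, any two datasets of $n$ examples with the same $k$-view law have the same optimal encoders of width $m$. We set $v(l)=\max_m v_m(l)$.

Let $\mathcal H=\{z\in\mathbb R^n:\sum_iz_i=0\}$, and let $\bar l(z)=\frac1n\sum_yl(z,y)$ be the mean loss.

**Assumption 4.2 (regular loss).** The loss is convex and $C^2$ in $z$. It is unchanged by adding a constant to all logits, and by permuting logits and labels together. Finally, $\nabla l(0,y)\ne0$ and $\nabla^2\bar l(0)\ne0$.

We call $l$ *isotropic* if, for some functions $\alpha,\beta$,
$$l(z,y)=\alpha(\|z\|)+\beta(\|z\|)\,z_y\qquad(z\in\mathcal H).$$
Examples are the square loss on centered logits and $\sqrt{1+\|z\|^2}-z_y$.

**Theorem 4.3.** *Let $n\ge5$ and $1\le m\le n-3$, and let $l$ be regular.*

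- *If $l$ is isotropic, then $v_m(l)=2$.*
- *If $l$ is not isotropic, then $n-m\le v_m(l)\le n$.*
- *If $\bar l$ is not a function of $\|z\|$ on $\mathcal H$, then $v_m(l)\ge n-m+1$.*

The proof, in Appendix B.1, gives more. Below each lower bound there are two datasets with the same $k$-view law whose sets of optimal encoders are nonempty and *disjoint*. Thus no $k$-view method can always find even one optimal encoder.

**Corollary 4.4.** *For $n\ge5$ and every $b$ and $\epsilon$, the loss (1) has $v(l)=n$. Moreover, $v_m(l)\ge n-m+1$ for $m\le n-3$.*

Theorem 4.3 leaves one intermediate value for $v(l)$, and it occurs.

**Theorem 4.5.** *For $n\ge5$, the values of $v(l)$ over regular losses are exactly $2$, $n-1$ and $n$.*

These two results are proved in Appendices B.2 and B.3.

The role of rotations is easy to see. The pair law records the inner products of the vectors $(p_1(x),\dots,p_n(x))$, so it determines them up to a rotation of $\mathbb R^n$. An isotropic loss absorbs this rotation into the head. The harder part is that extra views do not help with *any* other loss until there are nearly $n$ of them, even if the loss is a polynomial of low degree.

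## 5 FEATURE LEARNING BEYOND $k$ VIEWS

Distinct minimizers could still be close, or nearly equally good. We now rule out both possibilities for cross entropy. Fix $b=n$ and any $\epsilon\in[0,1)$. The *gain* of an encoder is its improvement over chance:
$$G_{\mathcal D}(f)=\log n-\inf_{W_H}\mathcal L_{\mathcal D}(W_H,f).$$

### 5.1 THE SAME VIEW LAW CAN GIVE ORTHOGONAL FEATURES

**Setting.** There are $C>m$ concepts with features $e_1,\dots,e_C\in\mathbb R^C$. For an even $K$, the $n=CK$ examples are pairs $(c,j)\in[C]\times[K]$. A view of $(c,j)$ equals $e_c$ with probability $(1+\mu_{cj})/(2C)$, equals each other feature with probability $1/(2C)$, and is otherwise $0$. Given an $m$-subset $S\subset[C]$, define $\mathcal D_S$ by
$$\mu_{cj}=\tfrac12\cos\frac{2\pi j}K\quad(c\in S),\qquad \mu_{cj}=\tfrac12\cos\frac{2\pi j+\pi}K\quad(c\notin S).$$

**Theorem 5.1.** *The $(K-1)$-view law of $\mathcal D_S$ does not depend on $S$. The optimal linear encoders of width $m$ on $\mathcal D_S$ are exactly those with row space $\mathrm{span}\{e_c:c\in S\}$.*

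Taking $C=2m$ and complementary sets $S$ gives orthogonal features on datasets that agree up to $n/(2m)-1$ views. The proof, in Appendix B.4, shows that DIET ranks these features by Shannon information, which the first $K-1$ moments do not determine.

### 5.2 THE GAP DOES NOT VANISH WITH MORE VIEWS

The next result allows arbitrary nonlinear encoders.

**Theorem 5.2.** *For every $\eta\in(0,1)$ there are $g>0$ and $C$, depending only on $\eta$ and $\epsilon$, with the following property. For every $k$ there are $n$, $m$ and datasets $\mathcal D_1,\dots,\mathcal D_C$ with the same $k$-view law such that:*

- *each $\mathcal D_c$ has a unit-norm encoder of width $m$ with gain at least $g$;*
- *every encoder $f$ of width at most $m/\eta$ satisfies $\frac1C\sum_cG_{\mathcal D_c}(f)\le\eta g$.*

The proof is in Appendix B.5. A $k$-view method behaves identically on all $C$ datasets. On one of them it therefore attains, in expectation, at most an $\eta$ fraction of DIET's gain, even with $1/\eta$ times the width. The gain $g$ does not depend on $k$, although $n$ and $m$ grow rapidly with it.

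### 5.3 NORMALIZATION AND A BOUNDED HEAD GIVE APPROXIMATE EQUIVALENCE

Let $\mathcal L^R_{\mathcal D}(f)$ be the least loss over heads whose rows have norm at most $R$.

**Proposition 5.3.** *Suppose $\|f(x)\|\le1$ for all $x$, and $\mathcal D,\mathcal D'$ have the same $k$-view law. Then $|\mathcal L^R_{\mathcal D}(f)-\mathcal L^R_{\mathcal D'}(f)|$ is at most $(1-\epsilon)R/\sqrt k$ for cross entropy, and at most $R\sqrt{8\log n/k}$ for batch cross entropy.*

The proof is in Appendix B.6. Minimizing $\mathcal L^R$ on any dataset consistent with $P_k$ is thus a $k$-view method with excess loss at most twice this bound. In particular, the gap in Theorem 5.2 requires head rows of norm $\Omega(\sqrt k)$.

## 6 CONCLUSION AND FUTURE WORK

The equivalence between DIET and pairwise learning comes from a rotational symmetry of the loss. Without that symmetry, an equivalence at all widths takes $n-1$ or $n$ views, and the losses used in practice take $n$. We have not determined the exact value of $v_m$ within $[n-m,n]$ for $m>1$. It also remains open whether the higher-order information that DIET uses improves downstream accuracy on natural images.

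## REFERENCES

Anonymous. Memory-efficient self-supervised contrastive learning with a supervised loss. Manuscript.

R. Balestriero. Unsupervised learning on a DIET. arXiv:2302.10260, 2023.

M. Boudiaf et al. A unifying mutual information view of metric learning: cross-entropy vs. pairwise losses. *ECCV*, 2020.

Y. Dubois, T. Hashimoto, S. Ermon, P. Liang. Improving self-supervised learning by characterizing idealized representations. *NeurIPS*, 2022.

D. Eisenbud, M. Green, J. Harris. Cayley–Bacharach theorems and conjectures. *Bull. AMS* 33, 1996.

E. Gan et al. Occam's razor for SSL: memory-efficient parametric instance discrimination. *TMLR*, 2025.

A. Globerson, N. Tishby. The minimum information principle for discriminative learning. *UAI*, 2004.

J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.

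D. Johnson, A. El Hanchi, C. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. *ICLR*, 2023.

Y. Rabani, L. Schulman, C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*, 2014.

S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 2009.

P. Reizinger et al. Cross-entropy is all you need to invert the data generating process. *ICLR*, 2025.

A. Shidani et al. Poly-view contrastive learning. *ICLR*, 2024.

R. Vandermeulen, C. Scott. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*, 2019.

Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

R. Zhai et al. Contextures: representations from contexts. arXiv:2505.01557, 2025.

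## A TECHNICAL CLARIFICATIONS

### A.1 VIEWS AND MOMENTS

Regard each $p_i$ as a vector indexed by views. Two datasets have the same $P_k$ exactly when these multisets of vectors have equal moments through degree $k$.

**Fact A.1.** *Two multisets of the same size $s\le k$ with equal moments through degree $k$ coincide.*

Indeed, apply a linear functional that is injective on their union, and use Newton's identities.

Suppose a batch takes $k$ views from each of $b$ distinct random indices. By inclusion–exclusion its law is a polynomial in $P_k,P_{2k},\dots,P_{bk}$. Minimizing an expected loss on such batches is therefore a $bk$-view method.

### A.2 NOTATION AND SETUP

For a regular loss we center all logits and take gradients within $\mathcal H$. Centering does not raise the rank of $W_HW$. Write $\bar e=\mathbf 1/n$.

By symmetry, $\nabla l(0,y)=-\gamma(e_y-\bar e)$ and $\nabla^2\bar l(0)=\kappa I$ on $\mathcal H$, with $\gamma\ne0$ and $\kappa>0$. Replacing $l$ by $\kappa\gamma^{-2}(l(\gamma z/\kappa,y)-l(0,y))$ preserves optimal encoders and isotropy. In Appendix B.1 we therefore assume $l(0,y)=0$ and $\gamma=\kappa=1$.

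For a probability vector $q$, put $l_q=\sum_yq_y\,l(\cdot,y)$. We specify datasets by listing views $x$ with *weights* $\omega_x$ and *posteriors* $q(x)$. This means $p_i(x)=n\,c_0\,\omega_xq_i(x)$ for a small constant $c_0$, with the remaining probability on the view $0$. The loss is then $c_0\sum_x\omega_x\,l_{q(x)}(W_HWx)$.

**Fact A.2.** *Let convex functions $F_s$ converge locally uniformly to a strongly convex $F$ as $s\to0$. On any closed set containing $0$, minimizers of $F_s$ exist for small $s$, remain bounded, and accumulate only at minimizers of $F$ on that set.*

This holds because $F_s>F_s(0)$ on a fixed large sphere, and hence outside it by convexity.

## B PROOF OF THEOREMS

### B.1 PROOF OF THEOREM 4.3

**Upper bounds.** By Fact A.1, $P_n$ determines the dataset up to relabeling, so $v_m\le n$ for all $m$.

Next suppose $P_2=P_2'$. The vectors $p(x)=(p_i(x))_i$ and $p'(x)$ have the same Gram matrix, so $p'(x)=Qp(x)$ for an orthogonal $Q$. Summing over $x$ gives $Q\mathbf 1=\mathbf 1$. For isotropic $l$, the sum $\sum_ip_i(x)l(z,i)$ depends only on $\|z\|$, $\langle p(x),\mathbf 1\rangle$ and $\langle p(x),z\rangle$. Hence $\mathcal L_{\mathcal D}(W_H,f)=\mathcal L_{\mathcal D'}(QW_H,f)$ for every $f$, and $v_m\le2$ for all $m$.

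**Lower bounds.** Fix $m$, and consider the following consequence of $v_m\le k$.

> $(\mathrm H_k)$ If two datasets have the same $k$-view law and both have optimal encoders, then they have a common one.

We first convert $(\mathrm H_k)$ into an equality of optimal values. Differentiating that equality gives an identity for $\nabla l$, and an algebraic lemma turns the identity into rotation invariance.

For $a\in\mathcal H$ and $\lambda\ge0$, define
$$\Psi_\lambda(a,q)=\max_{w\in\mathcal H}\ \langle a,w\rangle-\tfrac12\|w\|^2-\lambda l_q(w).$$
The unique maximizer satisfies $a=w+\lambda\nabla l_q(w)$ and $\|w-a\|\le\lambda\|\nabla l_q(a)\|$. The envelope theorem gives
$$\nabla_a\Psi=w,\qquad \partial_{q_y}\Psi=-\lambda\, l(w,y),\qquad\partial_\lambda\Psi=-l_q(w).\tag{2}$$
Put $g_j=e_j-\bar e$ for $j<m$, and let $\mathcal G$ be their span.

**Lemma B.1.** *Assume $(\mathrm H_k)$ with $k\ge2$, and let $\mathcal K\subset\mathcal H\setminus\mathcal G$ be compact. There is $\lambda_0>0$ such that the following holds for all $a,a'\in\mathcal K$ and probability vectors $q,q'$. If the planar points $(a_i,q_i)$ and $(a_i',q_i')$ agree for $i<m$ and have equal moments through degree $k$, then $\Psi_\lambda(a,q)=\Psi_\lambda(a',q')$ for $0\le\lambda\le\lambda_0$.*

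*Proof.* Take $\lambda_0$ so small that the maximizers $w,w'$ stay in a fixed compact subset of $\mathcal H\setminus\mathcal G$. Set $g_m=a$ and $g_{m+1}=0$. For $t\in[0,1]$ and small $\tau,\delta>0$, form this dataset in $\mathbb R^{m+1}$:

| View | Weight | Posterior |
|---|---|---|
| $e_j$, for $j\le m+1$ | $1$ | $\bar e+\tau g_j$ |
| $e_m/\tau$ | $\lambda\tau^2$ | $q$ |
| $(te_m+e_{m+1})/\tau$ | $\delta\tau^2$ | $q$ |

Form a second dataset from $(a',q')$. For $i<m$ we have $p_i=p_i'$. For $i\ge m$, the vectors $p_i$ and $p_i'$ are values of one affine map at $(a_i,q_i)$ and $(a_i',q_i')$. So the $k$-view laws agree.

Write $W_HW=\tau(b_1,\dots,b_{m+1})$, an arbitrary matrix of rank at most $m$ with columns in $\mathcal H$. As $\tau\to0$, the loss divided by $c_0\tau^2$ converges locally uniformly to
$$F_\delta=\sum_{j\le m+1}\Big(\tfrac12\|b_j\|^2-\langle g_j,b_j\rangle\Big)+\lambda l_q(b_m)+\delta\, l_q(tb_m+b_{m+1}).$$
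By Fact A.2 and $(\mathrm H_k)$, the datasets share an optimal $W$ for small $\tau$, and this $W$ has a unit kernel vector. Letting $\tau\to0$ along a subsequence, we find rank-constrained minimizers of $F_\delta$ and $F_\delta'$ with a common unit kernel vector.

The unique minimizer of $F_0$ is $(U,0)$, where $U=(g_1,\dots,g_{m-1},w)$ has rank $m$. As $\delta\to0$, the common kernel vector therefore approaches $\pm e_{m+1}$. So the two minimizers have the forms $(U_\delta,U_\delta\theta)$ and $(U_\delta',U_\delta'\theta)$ with the *same* $\theta=\theta_\delta\to0$. Optimality in $\theta$ gives
$$U_\delta^\top\big(U_\delta\theta+\delta\nabla l_q(tb_m+U_\delta\theta)\big)=0.$$
Hence $-\theta/\delta$ converges to
$$c(t)=(U^\top U)^{-1}U^\top\nabla l_q(tw),\tag{3}$$
and $c(t)$ is the same for $(a,q)$ and $(a',q')$. It is bounded uniformly over our parameters.

Let $\Delta$ denote an unprimed quantity minus its primed version. For $j<m$, combining (3) at $t=1$ with $a=w+\lambda\nabla l_q(w)$ gives
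$$a_j=(1+\lambda c_m(1))\,w_j+\lambda\sum_{i<m}c_i(1)\langle g_i,g_j\rangle.$$
After decreasing $\lambda_0$, this forces $\Delta w_j=0$. The last row of $U^\top Uc(t)=U^\top\nabla l_q(tw)$ then gives
$$\Delta\langle w,\nabla l_q(tw)\rangle=c_m(t)\,\Delta\|w\|^2.$$
Integrating in $t$ yields $\Delta l_q(w)=\big(\int_0^1c_m\big)\Delta\|w\|^2$. Since
$$\Psi_\lambda=\tfrac12\|w\|^2+\lambda\langle w,\nabla l_q(w)\rangle-\lambda l_q(w),$$
we obtain $\Delta\Psi_\lambda=(\frac12+O(\lambda))\Delta\|w\|^2$. By (2), $|\partial_\lambda\Delta\Psi_\lambda|=O(|\Delta\Psi_\lambda|)$ for small $\lambda_0$. Finally $\Delta\Psi_0=\frac12\Delta\|a\|^2=0$, and Grönwall's inequality completes the proof. $\square$

For $r\ge3$ and $a,u\in\mathbb C^r$, where $a$ has distinct coordinates, define the divided difference
$$[a;u]=\sum_{i}\frac{u_i}{\prod_{j\ne i}(a_i-a_j)}.$$
It vanishes when $u\in\mathrm{span}(\mathbf 1,a)$. Call a vector $z$ with distinct coordinates *rigid* if the rational identity
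$$[z+\lambda u;u]\equiv0\quad\text{in }\lambda\tag{4}$$
implies $u\in\mathrm{span}(\mathbf 1,z)$.

**Lemma B.2.** *For every $r\ge3$, rigid vectors are dense in $\mathbb R^r$.*

*Proof.* The vanishing of $[a;u]$ is unaffected by shifting or rescaling either argument, or by adding a multiple of $a$ to $u$. So (4) is preserved when an element of $\mathrm{span}(\mathbf 1,z)$ is added to $u$. Thus $z$ is rigid exactly when (4) has no nonzero solution with $u_1=u_2=0$.

Multiplying (4) by the Vandermonde determinant and comparing powers of $\lambda$ gives polynomial equations in $(z,u)$ that are homogeneous in $u$. By the main theorem of elimination theory, the $z$ for which such a system has a nonzero solution form an algebraic subset of $\mathbb C^r$. A proper algebraic subset is nowhere dense in $\mathbb R^r$, so it suffices to find one rigid vector.

For $r=3$, the equation $[z;u]=0$ already says that $u$ is affine in $z$. For $r\ge4$, take a rigid $\tilde z\in\mathbb C^{r-1}$. Suppose that for every large integer $N$, the vector $(\tilde z,N)$ has a nonzero solution $u^N=(\tilde u^N,u^N_r)$ with first two coordinates zero. Then $\tilde u^N\ne0$, since $[z;e_r]\ne0$, so we may scale to $\|\tilde u^N\|=1$.

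Put $R_N=\|(N,u_r^N)\|$. Along a subsequence, $\tilde u^N\to\tilde u$ and $(N,u_r^N)/R_N\to(x,y)\ne0$. Fix $\lambda$ such that $x+\lambda y\ne0$ and $\tilde z+\lambda\tilde u$ has distinct coordinates. This excludes finitely many values. With $a=(\tilde z,N)+\lambda u^N$,
$$0=-a_r[a;u^N]=\sum_{i<r}\frac{u_i^N}{\prod_{j<r,\,j\ne i}(a_i-a_j)}\cdot\frac{a_r}{a_r-a_i}+O(R_N^{3-r}).$$
The right side tends to $[\tilde z+\lambda\tilde u;\tilde u]$. This contradicts the rigidity of $\tilde z$. $\square$

Now fix $I\subset\{m,\dots,n\}$ with $|I|=r\ge3$, and compute divided differences using only the coordinates in $I$. Let $a\in\mathcal H$ have distinct coordinates on $I$, so that $a\notin\mathcal G$. Define a curve $a(s)$ by moving these coordinates to the nearby roots of $\prod_{i\in I}(T-a_i)=s$ and fixing the others. This curve preserves power sums through degree $r-1$, and
$$\langle\dot a(0),u\rangle=[a;u].\tag{5}$$

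**Lemma B.3.** *Assume $(\mathrm H_{r-1})$, and let $q$ be constant on $I$. For every $z\in\mathcal H$, the points $(z_i,\partial_il_q(z))$, $i\in I$, are collinear.*

*Proof.* By Lemma B.2, shift invariance of rigidity, and continuity, we may assume that $z_I$ is rigid. Put $u=\nabla l_q(z)$ and $a=z+\lambda u$, so that the maximizer in $\Psi_\lambda(a,q)$ is $z$. Apply Lemma B.1 with $\mathcal K$ a small ball around $z$. For small $\lambda>0$, the value $\Psi_\lambda(a(s),q)$ is constant near $s=0$. By (2) and (5),
$$0=[a;z]=[a;a-\lambda u]=-\lambda[z+\lambda u;u].$$
Rigidity gives the claim. $\square$

Collinearity of three of these points says that $l_q$ is invariant under rotations of $\mathrm{span}(e_i-e_j,\,e_j-e_h)$. As the triple ranges over an index set $J$, these rotations generate the rotation group of $\mathcal H\cap\mathbb R^J$.

**Step 1: the mean loss.** Assume $(\mathrm H_{n-m})$. Apply Lemma B.3 with $I=\{m,\dots,n\}$ and $q=\bar e$. By permutation symmetry its conclusion holds for all triples in $[n]$, so $\bar l$ is a function of $\|z\|$. This proves the third claim.

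**Step 2: the loss is quadratic in the correct logit.** For the second claim, assume $(\mathrm H_{n-m-1})$, and let $I=\{m,\dots,n-1\}$ and $r=n-m$. Lemma B.3 with $q=e_n$ shows that $l(\cdot,n)$ is invariant under rotations of $\mathcal H\cap\mathbb R^{[n-1]}$. Hence $l(z,y)=F(z_y,\|z\|)$.

Fix a radius $\rho>0$. The function $F(\cdot,\rho)$ is $C^2$ on the interval $|t|<\rho\sqrt{1-1/n}$. For $t$ in this interval, choose $z\in\mathcal H$ of norm $\rho$ with $z_1=t$, $z_2\ne z_3$ and $z_4\ne z_5$. All coordinates of $z$ lie in the interval, since an endpoint would force the other $n-1$ to be equal.

By Step 1, $\sum_jF(z_j,\rho)$ is constant on the sphere. By Lagrange multipliers, the points $(z_j,\partial_tF(z_j,\rho))$ are collinear. We can vary $z_1$ while fixing $z_2,z_3$ and adjusting $z_4,z_5$. Thus $\partial_tF$ is locally affine, and hence affine. Therefore
$$l(z,y)=\alpha(\|z\|)+\beta(\|z\|)z_y+\chi(\|z\|)z_y^2.$$
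Evaluating along three rays shows that $\alpha,\beta,\chi$ are $C^2$ on $(0,\infty)$.

**Step 3: the quadratic term vanishes.** Suppose $\chi(\rho)\ne0$. Choose $a$ of norm $\rho$ with distinct coordinates on $I$. Fix $\sigma>0$ so small that $q=\bar e+\sigma a$ is positive. By Lemma B.1, $\Psi_\lambda(a(s),\bar e+\sigma a(s))$ is constant near $s=0$ for small $\lambda$. By (2) and (5),
$$(1-\lambda\sigma\beta)[a;w]-\lambda\sigma\chi\,[a;w^2]=0,\tag{6}$$
where $w^2$ is taken coordinatewise and $\beta,\chi$ are evaluated at $\|w\|$.

The equation for the maximizer reads
$$a_i=w_i+\lambda\big((\tfrac1n+\sigma a_i)(\beta+2\chi w_i)+d_1w_i+d_0\big),$$
with scalars $d_0,d_1$ that do not depend on $i$ and stay bounded as $\lambda\to0$. Solving gives $w_i=\psi(a_i)$, where
$$\psi(t)=\frac1\zeta\Big(A-\frac{B}{1+\zeta t}\Big),\qquad A,B\to1,\qquad\zeta=2\lambda\sigma\chi\,(1+o(1)).$$
The divided difference of a smooth function at $r$ real nodes is its $(r-1)$-st derivative at an intermediate point, divided by $(r-1)!$. Applying this to $\psi$ and $\psi^2$,
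$$[a;w]=(-\zeta)^{r-2}(1+o(1)),\qquad[a;w^2]=(-\zeta)^{r-3}(r-2+o(1)).$$
The left side of (6) is then $(-\zeta)^{r-2}(r/2+o(1))\ne0$, a contradiction. So $\chi=0$ and $l$ is isotropic, which proves the second claim.

**Step 4: one view never suffices.** Keep only the first row of the table in Lemma B.1, with any $a\notin\mathcal G$. For small $\tau$, the kernel of every optimal encoder is a line close to $\mathbb Re_{m+1}$. Swapping the posteriors of $e_1$ and $e_{m+1}$ preserves $P_1$ and moves this line close to $\mathbb Re_1$. Hence $(\mathrm H_1)$ fails. $\square$

### B.2 PROOF OF COROLLARY 4.4

The loss (1) is smooth, convex, symmetric and shift invariant. Also $\partial_yl(0,y)=-(1-\epsilon)(1-1/b)\ne0$. On $\mathcal H$,
$$\bar l(z)=\mathbb E_S\log\sum_{j\in S}e^{z_j},$$
where $S$ is now uniform over all $b$-subsets. Its Hessian at $0$ is nonzero, so $l$ is regular.

As $t\to\infty$, $\bar l(tz)/t$ tends to $\mathbb E_S\max_{j\in S}z_j$. This function is nonzero and piecewise linear, so it is not a multiple of $\|z\|$. The third claim of Theorem 4.3 applies. $\square$

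### B.3 PROOF OF THEOREM 4.5

Given Theorem 4.3 at $m=1$, the upper bounds in Appendix B.1, and Corollary 4.4, it remains to construct a loss with $v(l)=n-1$. We use Proposition 1 of Eisenbud et al. (1996):

> If a nonzero signed measure on at most $2d+2$ points of the plane annihilates all polynomials of degree at most $d$, then either $d+2$ of the points are collinear, or there are exactly $2d+2$ points and they lie on a conic.

**Lemma B.4.** *Let $n\ge5$, and let $X\ne X'$ be multisets of $n$ points in $\mathbb R^N$ with equal moments through degree $n-1$. If $X$ is not collinear, then all its third central moments vanish.*

*Proof.* By taking generic planar projections, we may assume $N=2$. The covariances agree, so $X'$ is not collinear either. The multisets are disjoint, since otherwise we could delete a common point and apply Fact A.1. Let $\sigma$ be the difference of their counting measures. It is nonzero at every point of $X\cup X'$.

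Suppose a line $\{\ell=0\}$ contains at least $n$ atoms of $\sigma$. Then $\ell\sigma$ is nonzero, has at most $n$ atoms, and annihilates degree $n-2$. By the cited result, it has exactly $n$ atoms, all on a second line. So all weights of $\sigma$ are $\pm1$, and the second line carries a group from $X$ and a group from $X'$, each of size at most $n-1$.

If $\ell$ is nonconstant on the second line, its values on the two groups are nonzero and have equal power sums of orders $1,\dots,n-1$. Padding with zeros and applying Fact A.1 shows that the groups coincide. If $\ell$ is constant there, the groups have equal moments through degree $n-2$ and size $n/2\le n-2$, so they again coincide. Both cases contradict disjointness.

Hence the atoms are $2n$ points on a conic that is not a union of lines. In complex affine coordinates, this conic is parametrized by $(t,t^2)$ or $(t,1/t)$. In the first case the parameters have equal power sums through degree $2n-2$, so $X=X'$, which is excluded.

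In the second case, the elementary symmetric functions of the parameters satisfy $s_j=s_j'$ for $j<n$, and so $s_n\ne s_n'$. The reciprocals give $s_j/s_n=s_j'/s_n'$ for $0<j<n$, so these $s_j$ vanish. The parameters of $X$ are therefore the $n$-th roots of a constant. Each centered affine function has the form $At+B/t$, and its cube sums to zero over these roots. $\square$

Choose a smooth, compactly supported function $h\not\equiv0$ on $\mathcal H$ that depends only on $\|z\|^2$ and $\sum_iz_i^3$, with support inside $\{\sum_iz_i^3>0\}$. Set
$$T(z)=\nabla h+\frac{h-\langle\nabla h,z\rangle}{\|z\|^2}\,z,\qquad l(z,y)=\tfrac12\|z\|^2-z_y+\eta\,T_y(z).$$
For small $\eta>0$, this loss is regular and strongly convex on $\mathcal H$. We have $\langle z,T\rangle=h$, and differentiating shows that $DT(z)^\top z=\nabla h-T$ is parallel to $z$. The function $\sum_yz_yl(z,y)=-\|z\|^2+\eta h(z)$ is not radial, so $l$ is not isotropic. Thus $v_1(l)\ge n-1$.

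Now take two datasets with the same $P_{n-1}$ that are not relabelings of each other. Put $\pi(x)=p(x)-P_1(x)\mathbf 1$ and $E=\mathrm{span}\{\pi(x)\}$. As in Appendix B.1, $\pi'(x)=Q\pi(x)$ for an orthogonal $Q$. With $z_x=W_Hf(x)$, the loss is
$$\sum_x\Big(\tfrac12P_1(x)\|z_x\|^2-\tfrac1n\langle\pi(x),\,z_x-\eta T(z_x)\rangle\Big).$$
There are two cases.

- If $\dim E\ge2$, Lemma B.4 shows that $T$ vanishes near $E$ and near $QE$.
- If $E=\mathbb Ra$, then $a$ and $Qa$ have the same second and third power sums. Also $DT(ta)^\top a\in E$, and $\langle a,T(ta)\rangle=h(ta)/t$ for $t\ne0$.

In both cases, the gradient of each summand at a point of $E$ lies in $E$. By convexity, the best head with columns in $E$ is therefore the best head overall. The same holds for $QE$ in the second dataset. In both cases, $W_H\mapsto QW_H$ preserves the loss of such heads. So every encoder has the same minimal loss on the two datasets, and $v(l)\le n-1$. $\square$

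### B.4 PROOF OF THEOREM 5.1

Let $\varphi(t)=(1+t)\log(1+t)-t$ for $t\ge-1$. It is convex, satisfies $0\le\varphi(t)\le t^2$, and has
$$\varphi(t)+\varphi(-t)=\sum_{r\ge1}\frac{t^{2r}}{r(2r-1)}\qquad(|t|\le1).\tag{7}$$
Write $\nu_{ix}=(1-\epsilon)(p_i(x)/P_1(x)-1)$ and $z_{ix}=(W_Hf(x))_i$. Then
$$\log n-\mathcal L_{\mathcal D}=\sum_xP_1(x)\Big[\frac1n\sum_i(1+\nu_{ix})z_{ix}-\log\frac1n\sum_ie^{z_{ix}}\Big].\tag{8}$$
The bracket is $0$ for zero logits. It equals $\frac1n\sum_i\varphi(\nu_{ix})$ when $z_{ix}=\log(1+\nu_{ix})$.

**Lemma B.5.** *Suppose $\nu'_{ix}\ge-1$, $\sum_i\nu'_{ix}=0$ for all $x$, and $\sum_xP_1(x)(\nu'_{ix}-\nu_{ix})f(x)=0$ for all $i$. Then*
$$G_{\mathcal D}(f)\le\frac1n\sum_{i,x}P_1(x)\,\varphi(\nu'_{ix}).$$

*Proof.* Replacing $\nu$ by $\nu'$ leaves (8) unchanged. By Gibbs' variational inequality, each resulting bracket is at most the relative entropy of $((1+\nu'_{ix})/n)_i$ from the uniform law. This equals $\frac1n\sum_i\varphi(\nu'_{ix})$. $\square$

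For $r<K$, the sum $\sum_j\cos^r(2\pi j/K+\vartheta)$ does not depend on $\vartheta$. Since $p_{(c,j)}$ is affine in $\mu_{cj}$, the law $P_{K-1}$ does not depend on $S$.

Put $J_c=\sum_j\varphi((1-\epsilon)\mu_{cj})$. As $K$ is even, the numbers $\mu_{cj}$ are symmetric about zero for each $c$. Moreover,
$$\sum_j\cos^{2r}\Big(\frac{2\pi j}K+\vartheta\Big)=\frac K{4^r}\sum_{s\in\mathbb Z}\binom{2r}{r+sK/2}\cos(sK\vartheta).$$
This is at least as large at $\vartheta=0$ as at $\vartheta=\pi/K$, and strictly larger once $2r\ge K$. By (7), $J_c$ takes one value on $S$ and a strictly smaller positive value off $S$.

Let $\Pi$ project onto the row space of $W$. Apply Lemma B.5 with $\nu'_{(c,j),e_{c'}}=(1-\epsilon)\mu_{cj}\Pi_{cc'}$, and with $\nu'=0$ on the zero view. Using (7) and $\sum_{c'}\Pi_{cc'}^{2r}\le\Pi_{cc}$, we get
$$G_{\mathcal D_S}(W)\le\frac1{2Cn}\sum_c\Pi_{cc}J_c.$$
Since $0\le\Pi_{cc}\le1$ and $\operatorname{Tr}\Pi\le m$, the right side is maximal only when $\Pi$ projects onto $\mathrm{span}\{e_c:c\in S\}$. In that case the logits described after (8) attain it. $\square$

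### B.5 PROOF OF THEOREM 5.2

Choose an integer $C\ge96/\eta^2$. Then choose a rational $a\in(0,\frac12]$ such that $\alpha=(1-\epsilon)a$ satisfies $256\alpha^2\log(C/\alpha^2)\le\eta/3$. Set $g=\alpha^2/(4C)$. Below, $k$ is fixed and asymptotics refer to an integer $L\to\infty$.

**Two lists with equal moments.** Let $\ell_0,\dots,\ell_k$ be the Lagrange basis for the nodes $0,\dots,k$, and put $\omega_j=\ell_j(a/L)+\ell_j(-a/L)$. Every polynomial $F$ of degree at most $k$ satisfies
$$F(a)+F(-a)=\sum_j\omega_jF(jL).$$
Here $\omega_0\to2$, and $\omega_j=O(L^{-2})$ for $j\ge1$. Let $M$ be a common denominator of the $\omega_j$.

The *signal list* has $M$ copies each of $a$ and $-a$, and $M|\omega_j|$ copies of $jL$ whenever $\omega_j<0$. The *decoy list* has $M\omega_j$ copies of $jL$ whenever $\omega_j>0$. The lists have equal lengths and equal power sums through degree $k$. Their common sum is a nonnegative integer of size $O(M/L)$. Append copies of $-\frac12$ to both until the sum is zero. The common length is then $K=2M(1+o(1))$.

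Call all entries other than the original $2M$ entries $\pm a$ *residual*. In either list, the residual entries $\rho$ sum to zero and satisfy
$$\sum_\rho\varphi(2(1-\epsilon)\rho)=O(M\log L/L)=o(K).\tag{9}$$

**The datasets.** There are $N=CK$ views, divided into $C$ blocks of size $K$. In $\mathcal D_c$, block $c$ uses the signal list and all other blocks use the decoy list. An example $i$ is a choice of one permutation per block, so $n=(K!)^C$. It arranges the lists into a vector $\mu_i\in\mathbb R^N$, and we set $p_i(x)=(1+\mu_{ix})/N$.

Each entry of $P_k$ is a product, over blocks, of symmetric polynomials of degree at most $k$ in the lists. So $P_k$ does not depend on $c$.

Let $m=K+1$. Map the views of block $c$ to $K$ distinct basis vectors, and all other views to the remaining one. By (7) and (8), this encoder has gain at least $M\alpha^2/N$ on $\mathcal D_c$, which is at least $g$ for large $L$.

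**An arbitrary encoder.** Let $V\subset\mathbb R^N$ be spanned by the coordinate functions of $f$, and let $\Pi$ project onto $V$. Let $\tau_c$ be the sum of $\Pi_{xx}$ over block $c$. Then $\sum_c\tau_c\le m/\eta\le2K/\eta$.

For a uniformly random example of $\mathcal D_c$, write $\mu=as+\rho$. Here $s$ has $M$ entries $1$ and $M$ entries $-1$, all in block $c$, and $\rho$ holds the residual entries. Let $y=y(s)$ be the point of least Euclidean norm in
$$\{y:\ \Pi y=\alpha\Pi s,\ \|y\|_\infty\le\tfrac12\}.$$
This convex set contains $\alpha s$. We have $y(-s)=-y(s)$, the law of $s$ is symmetric, and $\mathbb E\rho=0$. So Lemma B.5 applies with $\nu'=y+(1-\epsilon)\rho$. By convexity, $\varphi(t+t')\le2t^2+\frac12\varphi(2t')$ for $t,t'\ge-\frac12$. Together with (9), this gives
$$G_{\mathcal D_c}(f)\le\frac2N\,\mathbb E\|y\|^2+o(1),\tag{10}$$
uniformly in $f$.

Let $T=\{x:|y_x|=\frac12\}$. Since $\|y\|^2\le\alpha^2K$, we have $|T|\le h:=4\alpha^2K$. By minimality, $y$ is orthogonal to every vector of $V^\perp$ that vanishes on $T$, so $y\in V+\mathbb R^T$. The projection onto this space is $\Pi+Q_T$, where $Q_T$ is an orthogonal projection of rank at most $h$. Minimality also gives $\|y\|^2\le\langle y,\alpha s\rangle$. Hence
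$$\|y\|^2\le\alpha^2\Big(\|\Pi s\|^2+\max_{|T|\le h}\|Q_Ts\|^2\Big).\tag{11}$$

Pair the positive entries of $s$ with the negative ones. Swapping each pair independently with probability $\frac12$ preserves the law of $s$. So for every $\theta\in\mathbb R^N$,
$$\mathbb E\langle\theta,s\rangle^2\le2\sum_{x\in\text{block }c}\theta_x^2,\qquad\mathbb Ee^{\langle\theta,s\rangle}\le e^{\|\theta\|^2}.$$
The first bound gives $\mathbb E\|\Pi s\|^2\le2\tau_c$. For fixed $T$ and an independent standard Gaussian $\xi$, the second gives
$$\mathbb Ee^{\|Q_Ts\|^2/8}=\mathbb Ee^{\langle Q_T\xi,s\rangle/2}\le\mathbb Ee^{\|Q_T\xi\|^2/4}\le2^{h/2}.$$
There are at most $(eN/h)^h$ sets $T$. By Jensen's inequality, the maximum in (11) has expectation at most $8h\log(4N/h)$. Substituting into (10),
$$G_{\mathcal D_c}(f)\le g\Big(\frac{16\tau_c}K+256\alpha^2\log\frac C{\alpha^2}+o(1)\Big).$$
After averaging over $c$, each of the three terms is at most $\eta/3$ for large $L$. $\square$

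### B.6 PROOF OF PROPOSITION 5.3

Draw a uniform index $I$ and independent views $X_1,\dots,X_k\sim p_I$. Then draw $J$ from the posterior over indices of $\mathcal D'$ given these views. Since $P_k=P_k'$, the index $J$ is uniform, and given $J$ the views are i.i.d. from $p_J'$.

Fix a head with rows $w_i$ of norm at most $R$. Put $h_i(x)=l(W_Hf(x),i)$ and $\hat h_i=\frac1k\sum_sh_i(X_s)$. The loss on $\mathcal D$ is $\mathbb E\hat h_I$. By Birkhoff's theorem, the law of $(I,J)$ is a mixture of matchings. So $\mathbb E\int h_I\,dp_J'$ is an average of losses on $\mathcal D'$ of row permutations of $W_H$. Therefore
$$\mathcal L^R_{\mathcal D'}(f)-\mathcal L_{\mathcal D}(W_H,f)\le\mathbb E\Big[\int h_I\,dp_J'-\hat h_I\Big].$$

For cross entropy, $h_i=h_0-(1-\epsilon)\langle w_i,f\rangle$ with $h_0$ independent of $i$. The contribution of $h_0$ has mean zero, and the rest is at most
$$(1-\epsilon)R\ \mathbb E\Big\|\frac1k\sum_sf(X_s)-\int f\,dp_J'\Big\|\le\frac{(1-\epsilon)R}{\sqrt k}.$$

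For batch cross entropy, each $h_i$ takes values in an interval of length $4R$. Condition on $J$ and bound the term indexed by $I$ by the maximum over $i$. Hoeffding's lemma and the sub-Gaussian maximal inequality then give $R\sqrt{8\log n/k}$.

Minimizing over $W_H$ and exchanging the two datasets completes the proof. $\square$
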